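# Linear RNN Scaling Laws for Low-Degree Learners: When Doubling Length Equals Quadrupling Count

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sketched linear RNN model of pretraining, the known rates for $N$ stationary trajectories of length $P$ depend only on the token count $NP$. We construct a variant of the model that marks a limit of this rule. The trajectories share an unknown eigenbasis, but each draws its own transition eigenvalues, of order $j^{-r}$ with $0<2r<1$. The learner knows the width-$M$ sketch and the block-constant covariance, whose eigenvalues are of order $j^{-\alpha}$ with $\alpha>1$. It predicts the next token of a fresh trajectory from a context of length $Q$. When $N,P,Q$ exceed a logarithmic threshold, the minimax excess risk is, up to logarithmic factors,
$$M^{1-\beta}+Q^{-1}+(Q+n)^{-\chi},\qquad \beta=\alpha+2r,\quad \chi=\frac{\beta-1}{1+2r}.$$
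For unrestricted predictors, $n=\min\{NP,(NP^2)^{(1+2r)/(1+4r)}\}$, which equals $NP$ once $P\ge N^{2r}$. For polynomials of sufficiently large logarithmic degree, $n=P\sqrt N$, and a polynomial-time algorithm attains this rate. When $\alpha<2$, the two risks differ by a power of $N$ on an explicit range. The main tool is a nonasymptotic bound on joint cumulants of commuting random matrices with a Haar eigenbasis.

## 1 Introduction

Solvable models of scaling laws usually measure data by one number (Lin et al., 2024). Sequential data have two: how many sequences there are, and how long each is. Anonymous (2026) studies their exchange rate for gradient descent on a sketched linear RNN. In Regime I of that paper, which includes stationary data, $N$ and $P$ enter only through $NP$. In Regime II, longer sequences help by diluting an initial transient, but the evaluation objective also changes with $P$. Chen et al. (2026) fix the evaluation distribution and find that length two already attains the best rate within the range of their theorem.

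We ask how far the interchangeability of $N$ and $P$ extends. Both papers give every trajectory the same transition matrix. We keep the shared eigenbasis and the power laws, and let the eigenvalues vary between trajectories. Pretraining must then learn the basis, while the eigenvalues must be inferred from the context. There is no transient, and the evaluation task does not depend on $N$ or $P$.

We prove three results for this example. The upper bounds assume that $N,P,Q$ are at least logarithmically large, and they match the lower bounds up to logarithmic factors.

1. **The statistical law.** We determine the minimax risk over all predictors. For $P\ge N^{2r}$, it depends on the training set only through $NP$.
2. **The low-degree law.** We determine the minimax risk over polynomials of sufficiently large logarithmic degree. It depends on the training set through $P\sqrt N$. Doubling the length is therefore worth as much as quadrupling the count.
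3. **A cumulant bound for a complete hidden basis.** Entries of $q$ commuting $k\times k$ matrices, with a Haar eigenbasis and bounded i.i.d. joint eigenvalues, have joint cumulant at most $q^{O(q)}k^{1-q}$ when $q\le\sqrt k/2$. This lets us bound prediction error directly, without a reduction to testing.

The second result is unconditional for polynomial predictors. For general polynomial-time algorithms it is evidence of hardness, not a proof.

**Notation.** Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $r$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix, linear map or tensor, and $\kappa$ for joint cumulants. A cumulant with vector or matrix arguments is the tensor of entrywise cumulants.

## 2 Preliminary

### 2.1 Problem Setup

**Teachers with a shared eigenbasis.** Let $d+1$ be a power of two. Split the coordinates of $\mathbb R^d$ into blocks $\mathcal I_k=\{k,\dots,2k-1\}$, where $k=1,2,4,\dots$. Put
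$$\sigma_k=k^{-\alpha},\qquad \delta_k=k^{-r}/8,\qquad \Sigma=\bigoplus_k\sigma_kI .$$
The unknown parameter is $U=(U_k)_k$, with $U_k\in O(k)$. Trajectory $i\in\{0,\dots,N\}$ draws independent $\tau_{ij}\sim\mathrm{Unif}[-1,1]$ and has transition matrix
$$A_i=\bigoplus_k\delta_k(2I+\Delta_{i,k}),\qquad \Delta_{i,k}=U_k\operatorname{diag}(\tau_{ij})_{j\in\mathcal I_k}U_k^\top .$$
Given these matrices, the trajectories are independent and follow
$$x_{i,p+1}=A_ix_{i,p}+\xi_{i,p+1},\qquad x_{i,0}\sim\mathcal N(0,\Sigma),\quad \xi_{i,p}\sim\mathcal N\big(0,\Sigma(I-A_i^2)\big),$$
with independent innovations. Each trajectory is stationary, and $\|A_i\|\le\rho:=3/8$. Taken alone, each satisfies Assumptions 1 and 2 of Anonymous (2026), in Regime I.

**Sketched tokens.** The sketch $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries. The learner knows $S,\alpha,r$ and sees $u_{i,p}=Sx_{i,p}$ for $0\le p\le P_i$. Trajectories $1,\dots,N$ are the training set, with $P_i=P\ge1$. Trajectory $0$ is the test context, with $P_0=Q\ge1$.

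**Predictors and risk.** A predictor $f$ maps all observed tokens to a forecast of $u_{0,Q+1}$. Its loss above the innovation floor is
$$\mathcal E(f,U)=\tfrac12\,\mathbb E\big[\|f-SA_0x_{0,Q}\|^2\,\big|\,S\big].$$
Let $\mathcal E_\star=\inf_f\sup_U\mathcal E(f,U)$, with the infimum over measurable $f$. For $D\ge1$, let $\mathcal E_D$ be the same infimum over $f$ whose coordinates are polynomials of degree at most $D$ in the training and test tokens. Their coefficients may depend arbitrarily on $S$.

### 2.2 Standing Assumptions

**Assumption 1 (Exponents and dimensions).** We have $\alpha>1$, $0<2r<1$, $M\ge32$ and $d\ge8M$. Write $\beta=\alpha+2r$ and $\chi=(\beta-1)/(1+2r)$.

**Assumption 2 (Logarithmic sizes).** With $L=\log(MNPQ)$, we have $\min\{N,P,Q\}\ge C_0L$ for a sufficiently large constant $C_0$.

Only the upper bounds use Assumption 2. It provides enough trajectories to tell eigendirections apart, and enough length for distant windows to decorrelate.

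## 3 Main result

We first isolate the task posed by one block. Fix $k$, let $U_k$ be Haar distributed, and put $w_{i,p}=\sigma_k^{-1/2}(x_{i,p})_{\mathcal I_k}$. Let $W$ collect these vectors over all observed times. Define
$$\mathrm{mmse}_\star(k)=\inf_h\mathbb E\|h(W)-\Delta_{0,k}w_{0,Q}\|^2 .$$
Define $\mathrm{mmse}_D(k)$ by restricting $h$ to degree at most $D$. The choice $h=0$ gives $k/3$. Let $m$ be the largest power of two not exceeding $M/16$.

**Proposition 3.1 (Reduction to one block).** Under Assumption 1, with probability at least $1-Ce^{-cM}$ over $S$, every block $k<m$ satisfies
$$\mathcal E_\star\ge\tfrac18\sigma_k\delta_k^2\,\mathrm{mmse}_\star(k),\qquad \mathcal E_D\ge\tfrac18\sigma_k\delta_k^2\,\mathrm{mmse}_D(k).$$

An unlearned block thus costs order $k^{1-\beta}$. The theorem identifies which blocks can be learned. Put
$$\Phi(n)=M^{1-\beta}+Q^{-1}+(Q+n)^{-\chi},$$
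$$n_{\rm stat}=\min\Big\{NP,\ (NP^2)^{\frac{1+2r}{1+4r}}\Big\},\qquad n_{\rm poly}=P\sqrt N .$$

**Theorem 3.1 (Statistical and low-degree scaling laws).** Under Assumption 1, the following hold with probability at least $1-Ce^{-cM}$ over $S$.

**Unrestricted predictors.** We have $\mathcal E_\star\gtrsim\Phi(n_{\rm stat})$. Under Assumption 2, also $\mathcal E_\star\lesssim L^C\Phi(n_{\rm stat})$.

**Polynomial predictors.** For every $D\ge1$,
$$\mathcal E_D\gtrsim M^{1-\beta}+Q^{-1}+\big[D^{20}(Q+n_{\rm poly})\big]^{-\chi}.$$
Under Assumption 2, a predictor of degree at most $D_0=4\lceil12L\rceil+3$ has risk $\lesssim L^C\Phi(n_{\rm poly})$ for every $U$. It uses $O((NP+Q)M^2+NM^3L)$ arithmetic operations.

**Proof sketch.** In block $k$, a training trajectory measures each entry of $\Delta_{i,k}$ with variance of order $1/\lambda$, where $\lambda=P\delta_k^2$. It carries at most order $k\min\{\lambda,\lambda^2\}$ nats about a basis with order $k^2$ parameters. This gives the statistical threshold $N\min\{\lambda,\lambda^2\}\asymp k$, which a search over bases attains up to logarithms.

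The efficient predictor looks for matrices that commute with all the training transitions. It multiplies commutators formed from two distant windows of each trajectory. The average of these products is accurate once $\lambda\sqrt N\gg k$.

For the matching lower bound, we control correlation with polynomials by cumulants of the random covariance of $W$. A training trajectory that appears only once in a cumulant contributes nothing, because its mean covariance is isotropic. Lengths therefore enter through power sums of order at least two, all controlled by $(\sum_iP_i^2)^{1/2}$. Lemma E.3 supplies the dependence on $k$.

### 3.1 Interpretations

**The three terms.** The width term $M^{1-\beta}$ is the approximation rate of Anonymous (2026). Here it also binds nonlinear predictors with unlimited memory. The term $Q^{-1}$ is the cost of inferring the test eigenvalues. Pretraining affects only the third term. If $\alpha\ge2$, then $\chi\ge1$ and that term is dominated, so pretraining gains at most logarithmic factors.

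**Two reasons to prefer length.** When $P<N^{2r}$, both effective sample sizes are functions of $NP^2$. Length then has an advantage for statistical reasons. When $P\ge N^{2r}$, that advantage disappears for unrestricted predictors and persists for low-degree ones.

**Unequal lengths.** Proposition D.2 allows arbitrary lengths. It caps the effective sample size at $D^{20}(\sum_iP_i^2)^{1/2}$, whereas the token count is $\sum_iP_i$.

### 3.2 Token-optimal allocation

**Corollary 3.1 (Fixed token budget).** Work on the event of Theorem 3.1, under both assumptions. Let $\mathcal T=NP$, and suppose that
$$P\ge N^{2r},\qquad P\sqrt N\ge Q,\qquad \mathcal T\le\min\{Q^{1/\chi},M^{1+2r}\}.$$
For $D_0\le D\le L^{O(1)}$, up to factors $L^{O(1)}$,
$$\mathcal E_\star\approx\mathcal T^{-\chi},\qquad \mathcal E_D\approx(\mathcal TP)^{-\chi/2}=N^{\chi/2}\,\mathcal T^{-\chi}.$$

In this range, **spreading a fixed token budget over $N$ sequences costs low-degree predictors a factor $N^{\chi/2}$, while the unrestricted rate is unchanged.**

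For example, take $(\alpha,r)=(1.5,0.2)$, the Regime I exponents in the experiments of Anonymous (2026). Then $\chi=9/14$. Let $\mathcal T=Q^{14/9}$ and $M=Q^{10/9}$, and increase $P$ from $Q^{4/9}$ to $\mathcal T/(C_0L)$. Up to logarithms, the unrestricted risk stays at $Q^{-1}$. The low-degree risk falls from $Q^{-9/14}$, which needs no pretraining at all, to $Q^{-1}$.

## 4 Related work

**Scaling laws and multiple trajectories.** The sketch framework follows Lin et al. (2024), and the recurrent model follows Anonymous (2026) and Chen et al. (2026). Tu et al. (2024) show that many trajectories from one system behave like $NP$ independent samples. Modi et al. (2024) jointly estimate systems whose transitions combine shared basis matrices. Kong et al. (2020) trade task count against task size in mixed linear regression. We know of no earlier pair of matching statistical and low-degree scaling laws in width, count and length.

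**Source separation.** Recovering a common eigenbasis from lagged covariances goes back at least to Belouchrani et al. (1997). Bi et al. (2026) study the sample complexity of multi-environment independent component analysis.

The closest precedent for our gap is Auddy and Yuan (2023). In $k$-dimensional independent component analysis, they obtain sample complexity $k$ statistically and about $k^2$ at low degree. Their lower bound passes through a test and controls the worst estimated column, at logarithmic degree. Our prediction risk sums over all directions of a block, and our bound tracks sequence length and allows polynomially growing degree. Appendix C.1 borrows their device of fitting a quartic form to robust estimates on a net.

The use of approximate commutants in Appendix D.1 follows Maehara and Murota (2011). Arranging a fourth-order statistic as a sum of Kronecker products to reduce its noise is familiar from tensor PCA (Hopkins et al., 2015).

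**Cumulants and low degree.** Our lower bound starts from the cumulant inequality of Schramm and Wein (2022). Kunisky et al. (2024) develop cumulants for invariant tensor models, and Even et al. (2025) handle weakly dependent latent variables such as permutations. Haar cumulants of fixed order can be estimated by Weingarten calculus (Collins and Śniady, 2006). We need growing order and random spectra, and use Schwinger–Dyson identities, a standard tool for matrix integrals (Collins et al., 2009). Low-degree hardness does not always imply computational hardness (Buhai et al., 2025).

## 5 Conclusion

Once eigenvalues vary between trajectories, the exchange rate between length and count depends on the class of learners. For $P\ge N^{2r}$, our example has effective sample size $NP$ without restrictions and $P\sqrt N$ at low degree.

The upper bounds use the known sketch and the known covariance blocks. The lower bounds carry over to any larger family containing the example, and to learners with less side information. We have not determined the logarithmic factors, or whether gradient training of a standard architecture reaches $P\sqrt N$.

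# Supplementary Material

## A Preliminaries: reduction to one block

### A.1 The sketch event

Let $S_k$ consist of the columns in $\mathcal I_k$, and $S_{\rm h}$ of the first $m-1$ columns. Gaussian singular-value and chi-square bounds, summed over blocks, show that with probability at least $1-Ce^{-cM}$:

- all singular values of $S_{\rm h}$ lie in $[1/2,3/2]$;
- for every block, $\|S_k\|\le2+2\sqrt{k/M}$ and $k/2\le\|S_k\|_F^2\le2k$.

We fix such an $S$ throughout. Upper bounds are proved for each fixed $U$. Lower bounds are proved on average over independent Haar matrices $U_k$. When the block is fixed, we drop the subscript $k$ from $\delta_k$ and $\Delta_{i,k}$, and write $\lambda=P\delta^2$.

### A.2 Proof of Proposition 3.1

Condition on the parameters and states of all other blocks, which are independent of block $k$. The tokens become affine functions of $W$, and
$$SA_0x_{0,Q}=b+\sqrt{\sigma_k}\,\delta\,S_k(2I+\Delta_0)w_{0,Q}$$
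for a fixed vector $b$. Put
$$h=(\sqrt{\sigma_k}\,\delta)^{-1}S_k^+(f-b)-2w_{0,Q}.$$
If $f$ has degree at most $D$, so does $h$. Since $\|S_k^+\|\le2$,
$$\sigma_k\delta^2\|h-\Delta_0w_{0,Q}\|^2\le4\|f-SA_0x_{0,Q}\|^2 .$$
Take expectations. ∎

### A.3 Proof of Theorem 3.1

*Upper bounds.* Let $n$ be $n_{\rm stat}$ or $n_{\rm poly}$. If $n\le Q$, use the identity maps in Lemma B.1. Otherwise use the maps from Proposition C.1 or D.1, respectively.

*Lower bounds.* Lemma B.2 gives the first two terms. Let $n'=Q+n_{\rm stat}$ in the unrestricted case, and $n'=D^{20}(Q+n_{\rm poly})$ in the polynomial case. Take the smallest power of two $k$ with $k^{1+2r}\ge Cn'$. Then $k^{1-\beta}\asymp(n')^{-\chi}$.

If $k<m$, combine Proposition 3.1 with Proposition C.2 or D.2. If $k\ge m$, then $k^{1-\beta}\lesssim M^{1-\beta}$, and Lemma B.2 suffices. ∎

### A.4 Proof of Corollary 3.1

The first condition gives $n_{\rm stat}=\mathcal T$. The second gives $Q\le n_{\rm poly}=\sqrt{\mathcal TP}\le\mathcal T$. The third gives $M^{1-\beta}+Q^{-1}\le2\mathcal T^{-\chi}$. Substitute these in Theorem 3.1. ∎

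## B Width and context terms

### B.1 General upper bound

All upper bounds use Assumption 2. Call a quantity *negligible* if it is $O((MNPQ)^{-4})$. For large $C_0$, any fixed power of $M$ times $e^{-cC_0L}$ is negligible.

For a block $k<m$, decode the tokens by
$$z_{i,p}=\sigma_k^{-1/2}(S_{\rm h}^+u_{i,p})_{\mathcal I_k}=w_{i,p}+J\Sigma^{-1/2}x_{i,p}.$$
The $k\times d$ matrix $J$ vanishes on the first $m-1$ coordinates, and
$$\|J\|^2\le4\sigma_k^{-1}\sum_{\text{blocks }l\ge m}\sigma_l\|S_l\|^2\lesssim\epsilon:=(k/M)^\alpha .\tag{1}$$
Let $\mathcal W_i$ index the first $\lfloor P_i/3\rfloor$ transitions, and set
$$Y_i=\frac1{2\delta|\mathcal W_i|}\sum_{p\in\mathcal W_i}\big(z_{i,p+1}z_{i,p}^\top+z_{i,p}z_{i,p+1}^\top\big)-2I .$$
Define $Y_i'$ in the same way from the last $\lfloor P_i/3\rfloor$ transitions. Both estimate $\Delta_i$.

Pretraining will produce a linear map $\mathcal P_k$ on $k\times k$ matrices, used to denoise $Y_0$. This map is independent of the test trajectory, so Lemma E.2(a,b) gives
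$$\mathbb E\|\mathcal P_kY_0-\Delta_0\|_F^2\lesssim\mathbb E\|\mathcal P_k\Delta_0-\Delta_0\|_F^2+k\epsilon^2\,\mathbb E\|\mathcal P_k\|^2+\frac{\mathbb E\|\mathcal P_k\|_F^2}{Q\delta^2}.\tag{2}$$

Given $n\ge Q$, put
$$K=L^{-C_1}\min\{M,n^{1/(1+2r)}\},\qquad \zeta=\frac{k}{n\delta^2},$$
where $C_1$ is a large constant. Then $K<m$, and $\zeta+\epsilon\le65L^{-C_1}\le1$ for $k\le K$.

**Lemma B.1 (Assembling the blocks).** Suppose that every block $k\le K$ satisfies
$$\mathbb E\|\mathcal P_kY_0-\Delta_0\|_F^2\lesssim L^Ck\Big(\epsilon+\frac1{Q\delta^2}+\zeta\Big).\tag{3}$$
With $Y_0$ and $z_{0,Q}$ taken from block $k$ in each summand, define
$$f=\sum_{k\le K}\sqrt{\sigma_k}\,\delta_kS_k(2I+\mathcal P_kY_0)z_{0,Q}.$$
Then $\mathcal E(f,U)\lesssim L^C\Phi(n)$. The identity maps satisfy (3) with $n=Q$.

*Proof.* The last claim follows from (2).

Given $\tau$, the blocks are independent and centered. The omitted ones therefore cost at most
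$$9\sum_{k>K}\sigma_k\delta_k^2\|S_k\|_F^2\lesssim K^{1-\beta}.$$

For a retained block, put $H=\mathcal P_kY_0-\Delta_0$. Its normalized error is
$$Hz_{0,Q}+(2I+\Delta_0)J\Sigma^{-1/2}x_{0,Q}.$$
By (1), the second term has mean square $O(k\epsilon)$.

For the first term, condition on $\tau$ and the training set. Write $z_{0,Q}=z'+z''$, where $z'$ is the conditional mean given the latent test states up to time $\lfloor Q/3\rfloor$. Then $z''$ is independent of $H$ and has bounded covariance, while $\mathbb E\|z'\|^4\lesssim(k\rho^Q)^2\lesssim1$. The entries of $H$ are quadratic polynomials in Gaussians, so hypercontractivity gives $\mathbb E\|H\|_F^4\lesssim(\mathbb E\|H\|_F^2)^2$. By Cauchy–Schwarz,
$$\mathbb E\|Hz_{0,Q}\|^2\lesssim\mathbb E\|H\|_F^2 .$$

Since $\|S_{\rm h}\|\le3/2$, summing over dyadic $k$ gives
$$\mathcal E(f,U)\lesssim K^{1-\beta}+L^C\sum_{k\le K}\Big(\frac{k^{1-2r}}{M^\alpha}+\frac{k^{1-\alpha}}Q+\frac{k^{2-\alpha}}n\Big).$$
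The three sums are $O(M^{1-\beta})$, $O(Q^{-1})$ and $O(L(n^{-\chi}+n^{-1}))$. Now use $n\ge Q$ and the definition of $K$. ∎

Both constructions of $\mathcal P_k$ use the event
$$\mathcal G=\Big\{\frac1N\sum_{i=1}^N(\tau_{ij}-\tau_{il})^2\ge\frac13\ \text{ for all distinct }j,l\in\mathcal I_k\Big\}.$$
Each summand has mean $2/3$ and lies in $[0,4]$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le k^2e^{-N/72}$, which is negligible. We write $v_j$ for the columns of $U_k$.

### B.2 General lower bound

**Lemma B.2 (Width and context floors).** $\mathcal E_\star\gtrsim M^{1-\beta}+Q^{-1}$.

*Proof.* Take the block with $2M\le k<4M$. Its last observed test innovation has covariance at least $(\sigma_k/2)I$. Write that innovation as $\sqrt{\sigma_k/2}\,g+\xi'$, with $g$ standard Gaussian and independent of $\xi'$.

Reveal all parameters and all randomness except $g$. The tokens then reveal only $S_kg$. If $\Pi$ projects onto $\ker S_k$, the risk is at least
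$$\tfrac14\sigma_k\delta^2\,\mathbb E\|S_k\Delta_0\Pi\|_F^2 .$$
For orthonormal vectors $a,b$,
$$\mathbb E(a^\top\Delta_0b)^2=\frac13\sum_j\mathbb E\langle a,v_j\rangle^2\langle b,v_j\rangle^2=\frac1{3(k+2)}.$$
Hence $\mathbb E\|S_k\Delta_0\Pi\|_F^2\ge\|S_k\|_F^2(k-M)/(3(k+2))\gtrsim k$. This gives the term $M^{1-\beta}$.

For the second term, use block $k=1$, whose test trajectory is independent of the training set. Cut $[-1,1]$ into $2\ell$ equal intervals and pair consecutive ones by translation. Reveal the pair $\{s,s+1/\ell\}$ containing $\tau_{01}$.

Take $\ell=\lceil C\sqrt Q\rceil$. By Lemma E.1 and Pinsker's inequality, the two possible context laws $\gamma,\gamma'$ are within total variation $1/2$. The conditional mean squared error is at least
$$\frac1{4\ell^2}\int w_{0,Q}^2\,d(\gamma\wedge\gamma').$$
The measure $\gamma\wedge\gamma'$ has mass at least $1/2$, and its $w_{0,Q}$-marginal is dominated by $\mathcal N(0,1)$. The integral is therefore at least a positive constant. Apply Proposition 3.1. ∎

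## C Unrestricted predictors

### C.1 Statistical upper bound

**Proposition C.1.** If $n=n_{\rm stat}\ge Q$, there are maps $\mathcal P_k$ satisfying (3).

*Proof.* For $k\le K$, the definition of $n_{\rm stat}$ and the bound $k^{1+2r}\le n$ give
$$\frac k{N\lambda}\le\zeta,\qquad \frac k{N\lambda^2}\le64\,\zeta.\tag{4}$$

*Step 1: estimate a quartic form.* Condition on $\tau$, and let
$$\Psi(v)=\frac1N\sum_{i=1}^N(v^\top\Delta_iv)^2 .$$
For a quartic form $F$, write $\|F\|_\infty$ for its largest absolute value on the unit sphere. By polarization, $F$ is $C\|F\|_\infty$-Lipschitz there. So there is a net $\mathcal V$ of size $e^{Ck}$ with $\|F\|_\infty\le2\max_{\mathcal V}|F|$ for all quartic forms.

Let $\phi$ clip its argument to $[-\sqrt{C_0L},\sqrt{C_0L}]$. For $v\in\mathcal V$, set
$$y_i(v)=\frac1{\delta|\mathcal W_i|}\sum_{p\in\mathcal W_i}\phi(v^\top z_{i,p})\,\phi(v^\top z_{i,p+1})-2 .$$
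Define $y_i'(v)$ from the last window, and put $\widetilde\Psi=N^{-1}\sum_{i=1}^Ny_iy_i'$.

The variables $y_i,y_i'$ have a common mean $\mu_i$. By Lemma E.2(a), $\mu_i=v^\top\Delta_iv+O(\epsilon)$, up to a negligible clipping error. Each variable is a $C\sqrt{L/\lambda}$-Lipschitz function of a Gaussian vector with bounded covariance. Their centered versions $g_i,g_i'$ are therefore sub-Gaussian at that scale. The product $g_ig_i'$ is sub-exponential at scale $CL/\lambda$, and its mean is negligible by Lemma E.2(d).

Expand $y_iy_i'=\mu_i^2+\mu_i(g_i+g_i')+g_ig_i'$. Hoeffding's and Bernstein's inequalities, a union bound over $\mathcal V$, and (4) give
$$\Big\|\max_{\mathcal V}|\widetilde\Psi-\Psi|\Big\|_{L^2}\lesssim\epsilon+\sqrt{\frac{Lk}{N\lambda}}+\frac L\lambda\Big(\sqrt{\frac kN}+\frac kN\Big)\lesssim\epsilon+L\sqrt\zeta .$$
Let $\widehat\Psi$ be a quartic form minimizing $\max_{\mathcal V}|\widehat\Psi-\widetilde\Psi|$. Then $\eta:=\|\widehat\Psi-\Psi\|_\infty\le4\max_{\mathcal V}|\widetilde\Psi-\Psi|$, so
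$$\mathbb E\eta^2\lesssim\epsilon^2+L^2\zeta .$$

*Step 2: choose a basis.* Let $(\hat v_l)$ maximize $\sum_l\widehat\Psi(\hat v_l)$ over orthonormal bases. Let $\mathcal P_k$ be the orthogonal projection onto the span of the matrices $\hat v_l\hat v_l^\top$. Then $\|\mathcal P_k\|=1$ and $\|\mathcal P_k\|_F^2=k$.

The matrix $B_{jl}=\langle v_j,\hat v_l\rangle^2$ is doubly stochastic. Put
$$\omega=k-\|B\|_F^2=\sum_{j\ne l}(BB^\top)_{jl}.$$
For every $i$, with $\tau_i$ restricted to the block,
$$\|\Delta_i-\mathcal P_k\Delta_i\|_F^2=\|\tau_i\|^2-\|B^\top\tau_i\|^2=\frac12\sum_{j\ne l}(BB^\top)_{jl}(\tau_{ij}-\tau_{il})^2.\tag{5}$$
Averaging over the training trajectories shows that, on $\mathcal G$,
$$\sum_j\Psi(v_j)-\sum_j\Psi(\hat v_j)\ge\omega/6 .$$

By Birkhoff's theorem, some permutation $\pi$ satisfies
$$\|B\|_F^2\le\sum_jB_{j\pi(j)}\le\sum_j|\langle v_j,\hat v_{\pi(j)}\rangle| .$$
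After relabeling and changing signs, we thus have $\sum_j\|v_j-\hat v_j\|^2\le2\omega$. Optimality of $(\hat v_j)$ now gives, on $\mathcal G$,
$$\frac\omega6\le\sum_j\big[(\widehat\Psi-\Psi)(\hat v_j)-(\widehat\Psi-\Psi)(v_j)\big]\lesssim\eta\sqrt{k\omega}.$$
So $\omega\lesssim k\eta^2$ on $\mathcal G$, and $\omega\le k$ always.

Finally, $\tau_0$ is independent of $B$, so (5) gives $\mathbb E\|\Delta_0-\mathcal P_k\Delta_0\|_F^2=\mathbb E\omega/3$. Substitute in (2). ∎

### C.2 Statistical lower bound

**Proposition C.2.** If $k^{1+2r}\ge C_2(Q+n_{\rm stat})$ for a large constant $C_2$, then $\mathrm{mmse}_\star(k)\ge k/6$.

*Proof.* Extend the test trajectory by $k$ steps, and call the enlarged block data $W^+$. Let $\mathsf I$ be the mutual information between $\Delta_0$ and $W^+$. Put $\widehat\Delta=\mathbb E[\Delta_0\mid W^+]$.

*Step 1: information.* Consider the reference law under which all coordinate processes are independent, each with the law $\bar\gamma$ of Lemma E.1 for its length. The quantity $\mathsf I$ is at most the expected divergence of the law of $W^+$ given $(U_k,\tau_0)$ from this reference.

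The reference is invariant under rotations of $\mathbb R^k$. We may therefore compute in the basis $U_k$, where the coordinates are independent. Lemma E.1 gives
$$\mathsf I\lesssim k\big[(Q+k)\delta^2+N\min\{\lambda,\lambda^2\}\big].$$
The hypothesis implies $Q\delta^2\le k/C_2$ and $N\min\{\lambda,\lambda^2\}\le k/C_2$. It also forces $k$ to be large and $\delta$ to be small. Thus $\mathsf I/k^2$ is arbitrarily small for large $C_2$.

*Step 2: the posterior mean.* Let $H$ be traceless. Given $\tau_0$, the function $U_k\mapsto\langle H,\Delta_0\rangle$ is centered and $2\|H\|_F$-Lipschitz in Frobenius distance. We may take $U_k$ Haar on $SO(k)$ without changing the law of $\Delta_0$.

On $SO(k)$, a $1$-Lipschitz function is sub-Gaussian with variance proxy $C/k$ (Meckes, 2019, Chapter 5). Hence
$$\log\mathbb Ee^{\langle H,\Delta_0\rangle}\le C\|H\|_F^2/k .$$
Applying the Donsker–Varadhan inequality to each posterior gives, for traceless $H=H(W^+)$,
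$$\mathbb E\langle H,\widehat\Delta\rangle\le\mathsf I+C\,\mathbb E\|H\|_F^2/k .$$
Take $H$ to be $k/(2C)$ times the traceless part of $\widehat\Delta$. Since $\mathbb E(\operatorname{Tr}\widehat\Delta)^2/k\le1/3$, we obtain
$$\mathbb E\|\widehat\Delta\|_F^2\lesssim1+\mathsf I/k .$$

*Step 3: prediction.* Let
$$g=\mathbb E\big\|\mathbb E[\Delta_0w_{0,Q}\mid W]\big\|^2=k/3-\mathrm{mmse}_\star(k).$$
By stationarity, $g$ is unchanged if the context window is shifted to end at any time $p\in\{Q,\dots,Q+k-1\}$. Jensen's inequality then gives $g\le\mathbb E\|\widehat\Delta w_{0,p}\|^2$ for each such $p$.

Let $V$ be the $k\times k$ matrix with these vectors $w_{0,p}$ as columns. Given the parameters, it is Gaussian with covariance of norm at most $11/5$. A net argument gives $\mathbb E\|V\|^4\lesssim k^2$. Since $\|\widehat\Delta\|_F^2\le k$,
$$kg\le\mathbb E\big[\|\widehat\Delta\|_F^2\|V\|^2\big]\le\big(k\,\mathbb E\|\widehat\Delta\|_F^2\big)^{1/2}\big(\mathbb E\|V\|^4\big)^{1/2}\lesssim k\sqrt{k+\mathsf I}.$$
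For large $C_2$, this gives $g\le k/6$. ∎

## D Polynomial predictors

### D.1 Low-degree upper bound

For symmetric $Y$, the map $\mathrm{ad}_Y(Z)=YZ-ZY$ is self-adjoint and has norm at most $2\|Y\|$. Put $t=\lceil12L\rceil$, and define
$$\widehat{\mathcal M}=I-\frac1{8N}\sum_{i=1}^N\big(\mathrm{ad}_{Y_i}\mathrm{ad}_{Y_i'}+\mathrm{ad}_{Y_i'}\mathrm{ad}_{Y_i}\big),\qquad \mathcal P_k=\widehat{\mathcal M}^{\,t}.$$
The resulting predictor in Lemma B.1 has degree at most $4t+3$. One application of $\widehat{\mathcal M}$ costs $O(Nk^3)$ operations. Together with decoding and forming the window statistics, this gives the cost in Theorem 3.1.

**Proposition D.1.** If $n=n_{\rm poly}\ge Q$, these maps satisfy (3).

*Proof.* Condition on $\tau$, and let
$$\mathcal M=I-\frac1{4N}\sum_{i=1}^N\mathrm{ad}_{\Delta_i}^2 .$$
Its eigenvectors are the matrices $v_jv_l^\top$, with eigenvalues $1-(4N)^{-1}\sum_i(\tau_{ij}-\tau_{il})^2\in[0,1]$. In particular, $\mathcal M\Delta_0=\Delta_0$. On $\mathcal G$, all but $k$ eigenvalues are at most $11/12$.

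*Step 1: concentration.* Put $\eta=\|\widehat{\mathcal M}-\mathcal M\|$ and $\nu=k/\lambda+k^2/\lambda^2$. Here $\zeta=k/(\lambda\sqrt N)\le1$, so $\nu/N\le2\zeta$.

Write $Y_i=\bar Y_i+G_i$ and $Y_i'=\bar Y_i+G_i'$, where $\bar Y_i$ is the common mean. Then
$$\mathrm{ad}_{Y_i}\mathrm{ad}_{Y_i'}=\mathrm{ad}_{\bar Y_i}^2+\mathcal R_i,\qquad \mathcal R_i=\mathrm{ad}_{\bar Y_i}\mathrm{ad}_{G_i'}+\mathrm{ad}_{G_i}\mathrm{ad}_{\bar Y_i}+\mathrm{ad}_{G_i}\mathrm{ad}_{G_i'}.$$
Lemma E.2(a) gives $\|\mathrm{ad}_{\bar Y_i}^2-\mathrm{ad}_{\Delta_i}^2\|\lesssim\epsilon$. Part (b) gives
$$\|\mathbb E\,\mathrm{ad}_{G_i}^2\|\le4\|\mathbb EG_i^2\|\lesssim k/\lambda ,$$
and likewise for $G_i'$.

By part (d), applied entry by entry, treating $G_i$ and $G_i'$ as independent changes the first two moments of $\mathcal R_i$ negligibly. Hence $\|\mathbb E\mathcal R_i\|$ is negligible, and
$$\|\mathbb E\mathcal R_i\mathcal R_i^\top\|+\|\mathbb E\mathcal R_i^\top\mathcal R_i\|\lesssim\nu .$$
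Part (c) gives $(\mathbb E\|\mathcal R_i\|^q)^{1/q}\lesssim q^2(\sqrt\nu+\nu)$.

We use the matrix Rosenthal inequality (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization). For independent centered self-adjoint matrices $X_i$ of dimension $s$, and $q\ge2+2\log s$,
$$\Big(\mathbb E\Big\|\sum_iX_i\Big\|^q\Big)^{1/q}\lesssim\sqrt q\,\Big\|\sum_i\mathbb EX_i^2\Big\|^{1/2}+q\big(\mathbb E\max_i\|X_i\|^q\big)^{1/q}.$$
Apply it to the self-adjoint parts of $\mathcal R_i-\mathbb E\mathcal R_i$, with $s=k^2$ and $q=4t\ge\log N$. This gives
$$\|\eta\|_{L^{4t}}\lesssim\epsilon+L^3\big(\sqrt{\nu/N}+\nu/N\big)\lesssim\epsilon+L^3\sqrt\zeta .$$
For large $C_1$, the right side is at most $1/(24t)$.

*Step 2: powers.* Minkowski's inequality gives $\mathbb E(1+\eta)^{4t}\lesssim1$, so $\mathbb E\|\mathcal P_k\|^2\lesssim1$. Also $\|\mathcal P_k-\mathcal M^t\|\le t\eta(1+\eta)^t$ and $\|\Delta_0\|_F^2\le k$. By Cauchy–Schwarz,
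$$\mathbb E\|\mathcal P_k\Delta_0-\Delta_0\|_F^2\lesssim L^8k(\epsilon^2+\zeta).$$
On $\mathcal G$, Weyl's inequality gives
$$\mathbb E\|\mathcal P_k\|_F^2\le k\,\mathbb E(1+\eta)^{2t}+k^2\,\mathbb E(11/12+\eta)^{2t}\lesssim k+k^2(23/24)^{2t}\lesssim k .$$
On $\mathcal G^c$ the same expectation is $O(k^2)$, and that event has negligible probability. Average over $\tau$ and substitute in (2). ∎

### D.2 Low-degree lower bound

We use Theorem 2.2 of Schramm and Wein (2022), written in tensor form. Let $X$ be a random vector with all moments, let $x$ be a scalar function of $X$ with all moments, and let $Z$ be an independent standard Gaussian vector. Then
$$\sup_{\deg h\le D}\frac{(\mathbb E[x\,h(X+Z)])^2}{\mathbb E\,h(X+Z)^2}\le\sum_{j=0}^D\frac1{j!}\big\|\kappa(x,\underbrace{X,\dots,X}_{j})\big\|_F^2 .\tag{6}$$

**Proposition D.2.** Allow arbitrary lengths $P_i\ge1$, with $P_0=Q$, and put $\Lambda=(\sum_{i=0}^NP_i^2)^{1/2}$. If $k^{1+2r}\ge C_3D^{20}\Lambda$ for a large constant $C_3$, then $\mathrm{mmse}_D(k)\ge k/6$.

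*Proof.* In this proof, $A_i$ denotes the block $\delta(2I+\Delta_i)$. Let $y=\Delta_0w_{0,Q}$. The squared norm of the $L^2$ projection of $y$ onto polynomials of degree at most $D$ in $W$ is
$$g=k/3-\mathrm{mmse}_D(k).$$

*Step 1: extract additive noise.* Given $\vartheta=(U_k,\tau)$, we have $W\sim\mathcal N(0,\Theta)$. The matrix $\Theta$ is block diagonal over trajectories, and its $k\times k$ blocks within trajectory $i$ are $A_i^{|p-p'|}$. By Lemma E.1, $\Theta\succeq\frac5{11}I$.

Put $F=\mathbb E[yW^\top\mid\vartheta]$. Its nonzero blocks are $\Delta_0A_0^{Q-p}$, and $y=F\Theta^{-1}W$.

Realize $W=X+Z/2$, where $X\mid\vartheta\sim\mathcal N(0,\Theta-I/4)$ and $Z$ is standard Gaussian, independent of $(X,\vartheta)$. Define
$$y'=F(\Theta-I/4)^{-1}X .$$
Gaussian conditioning gives $\mathbb E[y'\mid W,\vartheta]=y$. Thus $y$, $y'$ and $\mathbb E[y'\mid X]$ have the same correlation with every polynomial in $W$. The last two also have the same joint cumulants with copies of $X$.

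Apply (6) to $2W=2X+Z$ and sum over the coordinates of the target:
$$g\le\sum_{j=0}^D\frac{4^j}{j!}\big\|\kappa(y',\underbrace{X,\dots,X}_{j})\big\|_F^2 .$$

*Step 2: pass to cumulants of the covariance.* For $v$ near zero,
$$\frac{\mathbb E[y'e^{\langle v,X\rangle}]}{\mathbb Ee^{\langle v,X\rangle}}=\frac{\mathbb E[Fv\,e^{v^\top\Theta v/2}]}{\mathbb Ee^{v^\top\Theta v/2}}=\sum_{q\ge0}\frac1{2^qq!}\,\kappa\big(Fv,\underbrace{v^\top\Theta v,\dots,v^\top\Theta v}_{q}\big).$$
The left side generates the cumulants in Step 1, so those with even $j$ vanish.

Let $\mathcal K_q=\kappa(F,\Theta,\dots,\Theta)$, with $q$ copies of $\Theta$. The cumulant with $j=2q+1$ equals $(2q+1)!/(2^qq!)$ times a symmetrization of $\mathcal K_q$. Symmetrization does not increase the Frobenius norm, and $(2q+1)!/(4^qq!^2)\le2q+1\le3^q$. Therefore
$$g\le4\sum_{q:\,2q+1\le D}48^q\|\mathcal K_q\|_F^2.\tag{7}$$

*Step 3: bound each term.* Since $\mathbb E\Delta_0=0$,
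$$\|\mathcal K_0\|_F^2\le k\sum_{h\ge1}(3\delta)^{2h}\lesssim k\delta^2 .$$

Now let $q\ge1$. In the notation of Lemma E.3, a block of $F$ or $\Theta$ at lag $h$ has the form $(3\delta)^hX^\phi$ with $|\phi|\le1$. The lag-zero blocks of $\Theta$ are constant and contribute nothing. The squared multipliers $(3\delta)^{2h}$ sum to $O(1)$ over the blocks of $F$. They sum to $O(P_i\delta^2)$ over the nonconstant blocks of $\Theta$ in trajectory $i$.

Suppose the $q$ blocks of $\Theta$ come from trajectories $i_1,\dots,i_q$. If some $i\ne0$ occurs exactly once, its block has a constant conditional mean given $U_k$ and the other trajectories' eigenvalues. Indeed,
$$\mathbb E\big[A_i^h\,\big|\,U_k,(\tau_{i'})_{i'\ne i}\big]=\mathbb E\big[\delta^h(2+\tau_{ij})^h\big]\,I .$$
A cumulant is unchanged when one argument is replaced by its conditional mean given the others. This cumulant therefore vanishes.

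Group the remaining tuples by the partition of $\{0,\dots,q\}$ that records equalities among $(0,i_1,\dots,i_q)$. There are at most $(q+1)!$ partitions. If the class of $0$ has $s$ further elements, it contributes $Q^s\le\Lambda^s$. Every other class has size $s\ge2$ and contributes at most $\sum_iP_i^s\le\Lambda^s$. Hence, over the remaining tuples,
$$\sum P_{i_1}\cdots P_{i_q}\le(q+1)!\,\Lambda^q .$$

The hypothesis implies $k\ge4D^2\ge4(q+1)^2$. Lemma E.3, with $q+1$ matrices, gives
$$\|\mathcal K_q\|_F^2\le C^q\,((q+1)!)^{10}\,k^{1-q}(\Lambda\delta^2)^q\le k\Big(\frac{CD^{20}\Lambda\delta^2}k\Big)^q\le k\,(C/C_3)^q .$$
Substituting in (7),
$$g\lesssim k\delta^2+k\sum_{q\ge1}(48C/C_3)^q .$$
For large $C_3$, both $\delta$ and the sum are small, so $g\le k/6$. ∎

## E Auxiliary lemmas

**Lemma E.1 (Scalar chains).** Let $\delta\le1/8$ and $s\in[-1,1]$. Put $a=\delta(2+s)$, $R_s=(a^{|p-p'|})_{0\le p,p'\le n}$ and $\gamma_s=\mathcal N(0,R_s)$. With $s$ uniform, put $\bar R=\mathbb ER_s$, $\bar\gamma=\mathcal N(0,\bar R)$ and $\lambda=n\delta^2$. Then the spectra of $R_s$ and $\bar R$ lie in $[5/11,11/5]$, and
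$$\mathrm{KL}(\gamma_s\|\gamma_{s'})\lesssim\lambda|s-s'|^2,\qquad \mathrm{KL}(\gamma_s\|\bar\gamma)\lesssim\lambda,\qquad \mathrm{KL}(\mathbb E\gamma_s\|\bar\gamma)\lesssim\min\{\lambda,\lambda^2\}.$$

*Proof.* The Toeplitz symbol $(1-a^2)/|1-ae^{\mathrm i\theta}|^2$ lies in $[5/11,11/5]$, because $a\le3/8$. For covariances with spectra in this interval, the Gaussian divergence is at most a constant times the squared Frobenius distance. Moreover,
$$\|R_s-R_{s'}\|_F^2\le2n\sum_{h\ge1}\big(h\rho^{h-1}\delta|s-s'|\big)^2\lesssim\lambda|s-s'|^2 .$$
This proves the first two bounds. Convexity bounds the third divergence by $C\lambda$, so it remains to treat small $\lambda$.

Put $E_s=\bar R^{-1/2}R_s\bar R^{-1/2}-I$. Then $\mathbb EE_s=0$ and $\|E_s\|_F^2\lesssim\lambda$. For independent $s,s'$, Gaussian integration gives
$$\int\Big(\frac{d\,\mathbb E\gamma_s}{d\bar\gamma}\Big)^2d\bar\gamma=\mathbb E\det(I-E_sE_{s'})^{-1/2}=\mathbb E\exp\big(\tfrac12\operatorname{Tr}E_sE_{s'}+O(\lambda^2)\big).$$
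The trace is centered and of size $O(\lambda)$, so the right side is $1+O(\lambda^2)$. Its logarithm bounds the divergence. ∎

**Lemma E.2 (Window statistics).** Fix a block $k<m$, condition on $U$ and $\tau$, and put $\lambda_i=P_i\delta^2$. The matrices $Y_i,Y_i'$ have a common mean $\bar Y_i$. Parts (a)–(c) hold for either of them.

(a) $\|\bar Y_i-\Delta_i\|\lesssim\epsilon$.

(b) $\operatorname{Var}\langle H,Y_i\rangle\lesssim\|H\|_F^2/\lambda_i$ for every $H$, and $\|\mathbb E(Y_i-\bar Y_i)^2\|\lesssim k/\lambda_i$.

(c) $(\mathbb E\|Y_i-\bar Y_i\|^q)^{1/q}\lesssim q\big(\sqrt{k/\lambda_i}+k/\lambda_i\big)$ for $q\ge1$.

(d) Square-integrable functions of the two windows have correlation at most $\rho^{P_i/3}$ in absolute value.

*Proof.* The lag-one covariance of $z_i$ is $\delta(2I+\Delta_i)+JA_iJ^\top$. On the coordinates where $J$ is supported, $A_i$ has norm at most $3\delta$. So (1) proves (a).

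By Lemma E.1 and (1), the stacked vector $(z_{i,p})_p$ is Gaussian with covariance of bounded norm. Up to an additive constant, $\langle H,Y_i\rangle$ is a quadratic form in this vector. The matrix of the form has Frobenius norm $O(\|H\|_F/\sqrt{\lambda_i})$ and operator norm $O(\|H\|/(P_i\delta))$. This gives the variance bound. Summing it over $H=e_jv^\top$, $j=1,\dots,k$, gives the second part of (b).

The Hanson–Wright inequality for $H=vv^\top$, with a $1/4$-net of the sphere, bounds the left side of (c) by
$$C\sqrt{(k+q)/\lambda_i}+C(k+q)/(P_i\delta).$$
Since $P_i\delta\ge\lambda_i$, part (c) follows.

In its eigenbasis, the latent chain has a product of Mehler kernels as its transition operator, each with parameter at most $\rho$. That operator has norm at most $\rho$ on centered $L^2$ functions. The windows are at least $P_i/3$ steps apart, so the Markov property proves (d). ∎

**Lemma E.3 (Cumulants of commuting Haar-rotated matrices).** Let $\tau_1,\dots,\tau_k$ be i.i.d. random elements, and let $U$ be an independent Haar matrix in $O(k)$. For measurable $\phi$ with $|\phi|\le1$, put
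$$X^\phi=U\operatorname{diag}(\phi(\tau_j))_jU^\top .$$
If $k\ge4q^2$, then for all such $\phi_1,\dots,\phi_q$ and all indices,
$$\big|\kappa\big(X^{\phi_1}_{a_1b_1},\dots,X^{\phi_q}_{a_qb_q}\big)\big|\le10^{q-1}(q!)^4k^{1-q}.\tag{8}$$
Consequently,
$$\|\kappa(X^{\phi_1},\dots,X^{\phi_q})\|_F^2\le200^q(q!)^9k^{2-q}.$$

In Proposition D.2, $\tau_j$ is the vector $(\tau_{0j},\dots,\tau_{Nj})$.

*Proof.* The family is closed under products, since $X^\phi X^\psi=X^{\phi\psi}$. Call a variable $X^\phi_{ab}$ an *entry*, and a variable $\bar X^\phi=k^{-1}\operatorname{Tr}X^\phi$ a *trace*. All these variables are bounded by one.

Let $\mu(q,e)$ be the supremum of $k^{q-1}|\kappa(Z_1,\dots,Z_q)|$ over lists of entries and traces containing at most $e$ entries. It is finite. Put $\mu_q=\mu(q,q)$. We prove $\mu_q\le10^{q-1}(q!)^4$ by induction on $q$. Clearly $\mu_1\le1$.

Traces are averages over $k$ independent terms. Additivity of cumulants and the moment–cumulant formula give
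$$\mu(q,0)\le\sum_\pi(|\pi|-1)!\le(q!)^2,$$
where $\pi$ ranges over the partitions of $\{1,\dots,q\}$.

*A Schwinger–Dyson identity.* Let $q\ge2$, and suppose that $Z_1=X_{ab}$ is an entry. Let $\partial_c$ be the derivative at $s=0$ along $U\mapsto\exp(s(e_ae_c^\top-e_ce_a^\top))U$. Every matrix $X'$ in the family satisfies
$$\partial_cX'_{fg}=\mathbf 1_{f=a}X'_{cg}+\mathbf 1_{g=a}X'_{fc}-\mathbf 1_{f=c}X'_{ag}-\mathbf 1_{g=c}X'_{fa}.$$
Summing over $c$ gives
$$\sum_c\partial_cX_{cb}=-k\big(X_{ab}-\mathbf 1_{a=b}\bar X\big).$$
Put $\Gamma Z=\sum_cX_{cb}\,\partial_cZ$. Then $\Gamma$ annihilates traces, and
$$\Gamma X'_{fg}=\mathbf 1_{f=a}(XX')_{bg}+\mathbf 1_{g=a}(XX')_{bf}-X_{fb}X'_{ag}-X_{gb}X'_{fa}.\tag{9}$$

Let $G=\sum_{l=2}^qs_lZ_l$. Haar invariance gives $\sum_c\mathbb E\,\partial_c(X_{cb}e^G)=0$. Divide by $\mathbb Ee^G$ and take the coefficient of $s_2\cdots s_q$:
$$k\,\kappa\big(X_{ab}-\mathbf 1_{a=b}\bar X,\,Z_2,\dots,Z_q\big)=\sum_{l=2}^q\kappa\big(\Gamma Z_l,\,(Z_j)_{j\ne1,l}\big).\tag{10}$$

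*The recursion.* Expand the last two terms of (9) by the product rule
$$\kappa(VV',Z_{\mathcal J})=\kappa(V,V',Z_{\mathcal J})+\sum_{\mathcal J'\subseteq\mathcal J}\kappa(V,Z_{\mathcal J'})\,\kappa(V',Z_{\mathcal J\setminus\mathcal J'}),$$
where $|\mathcal J|=q-2$. The first cumulant on the right has $q$ arguments and as many entries as the original list. All the others have fewer than $q$ arguments. Multiplying (10) by $k^{q-2}$ gives, for $e\ge1$,
$$\mu(q,e)\le\mu(q,e-1)+2q\Big[\frac{\mu(q,e)}k+\mu_{q-1}+\sum_{s=0}^{q-2}\binom{q-2}s\mu_{s+1}\mu_{q-1-s}\Big].$$

For $0\le s\le q-2$,
$$(s+1)!\,(q-1-s)!\le(q-1)!,\qquad \binom{q-2}s(s+1)!\,(q-1-s)!\le q!\,.$$
By the induction hypothesis, both $\mu_{q-1}$ and the sum over $s$ are therefore at most $10^{q-2}(q!)^4/q^2$. Since $2q/k\le1/(2q)$,
$$\Big(1-\frac1{2q}\Big)\mu(q,e)\le\mu(q,e-1)+\frac4q\,10^{q-2}(q!)^4 .$$
Iterate over $e=1,\dots,q$ and use $(1-\frac1{2q})^{-q}\le2$. This yields
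$$\mu_q\le2\big[(q!)^2+4\cdot10^{q-2}(q!)^4\big]\le10^{q-1}(q!)^4,$$
which proves (8).

*The Frobenius norm.* Changing the sign of a row of $U$ preserves its law. The cumulant in (8) therefore vanishes unless every value occurs an even number of times among $a_1,b_1,\dots,a_q,b_q$. There are at most $(2q-1)!!\,k^q\le2^qq!\,k^q$ such index tuples. Multiplying this count by the square of (8) proves the second bound. ∎
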